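# POLYNOMIAL-TIME LIST RECOVERY OF A NON-GAUSSIAN SOURCE UNDER ARBITRARY INDEPENDENT INTERFERENCE OF BOUNDED COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the blind extraction of a non-Gaussian source from $N$ sensors when the rest of the observations is an unknown interference, independent of the source. The interference may fill the whole space, have dependent components and have heavy tails. Assuming that the second moment matrix of the observations is at most the identity, we give an algorithm that outputs a list of vectors, one of which is close to the direction of the source. For a fixed accuracy and a fixed lower bound on the non-Gaussianity of the received source, the time, the number of samples and the length of the list are polynomial in $N$, and a small constant fraction of outliers is tolerated. For whitened observations, the list contains a filter nearly as good as the Wiener filter. The degree of the polynomial is not explicit. We show that a list is unavoidable and that the degree must grow with the accuracy.

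## 1. INTRODUCTION

Blind signal extraction seeks a linear combination of the sensors that recovers one source without training data. Its classical criteria, such as minimum entropy [1, 2], are justified for a noiseless mixture of independent components. Cruces and Durán [3] introduced normalized versions of the minimum entropy and minimum support criteria, partly to gain robustness to noise and outliers, and they left the analysis of that robustness open. Behind this lies a more basic question: *what must be assumed about the rest of the mixture in order to extract one source efficiently?*

The known polynomial-time methods assume a good deal. Additive noise is usually Gaussian [4, 5], and in that case the optimal linear filter can be recovered [6]. With more sources than sensors, the sources are taken to be mutually independent and the mixing matrix must be non-degenerate [7, 8]. Heavy tails are allowed in [9], for square noiseless mixtures. A single component can be found when its complement is Gaussian [10], or when the complement is an independent subspace satisfying moment conditions [11]. Direct optimization of a contrast also meets an obstacle. For general distributions, approximating the largest fourth moment of a projection takes superpolynomial time under the exponential time hypothesis [12].

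In this paper we show that independence from the source and a bound on the second moments are enough to recover the source direction, within a list of polynomial length and to any fixed accuracy (Theorem 4). The source may be any variable, or vector of fixed dimension, whose projections are bounded away from the Gaussian laws. To our knowledge, no earlier polynomial-time method allows such general interference.

The criterion is not a function of the law of the output. We add Gaussian noise to the data, learn to remove it, and learn to predict the covariance of the remaining error. The optimal predictors may be intractable, so we only ask ours to pass a polynomial number of moment tests. We prove that any such covariance predictor must react to the noise added along the source, and that the directions to which it reacts can be listed efficiently.

Several ingredients are borrowed. The learning step is the boosting procedure of multicalibration [13], in its moment and low-degree forms [14, 15]. The control of conditional covariances through Gaussian observations comes from stochastic localization [16, 17]. The spectral step adapts the random contractions of [18], and the outlier filter is standard [19]. Estimated score functions were used to find non-Gaussian components in a Gaussian background in [20].

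## 2. SIGNAL MODEL AND NOTATION

The vector of observations $X\in\mathbb R^N$, $N\ge2$, follows the model

$$X=AS+Z,\qquad A^TA=\mathbf I,\qquad \mathbb E[XX^T]\preceq\mathbf I. \tag{1}$$

The source $S\in\mathbb R^P$ is independent of the interference $Z\in\mathbb R^N$. The matrix $A$ and both laws are unknown. The main case is $P=1$, where $A$ is a unit vector and the received amplitude is absorbed in $S$. A complex source corresponds to $P=2$. The vector $Z$ collects all the other sources and all the noise, and it may have a component in the range of $A$. The last condition in (1) holds after whitening.

We measure the non-Gaussianity of a real variable $T$ by $\operatorname{ng}(T)$, the Lévy distance from its law to the set of Gaussian laws, point masses included. This quantity is continuous under weak convergence and vanishes only on that set. From the definition of the Lévy distance,

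$$\operatorname{ng}(cT+d)\ge c\operatorname{ng}(T),\qquad 0<c\le1,\quad d\in\mathbb R. \tag{2}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_j$ for the $L^j$ norm of a random variable.

Algorithms receive independent samples and use real arithmetic. Gaussian sampling, eigendecomposition and Euclidean projection onto a compact set defined by linear matrix inequalities are counted as operations of polynomial cost. The letter $C$ denotes constants that depend on the stated parameters, but not on $N$, $A$ or the laws.

## 3. GAUSSIAN CHANNELS AND CALIBRATED PREDICTORS

We use two known results, together with standard stochastic calculus [21].

**Theorem 1 (Cramér [22])** *If the sum of two independent random vectors is Gaussian, then each of them is Gaussian, possibly degenerate.*

**Theorem 2 (Matrix Gaussian series, see [23])** *If $H_i$ are symmetric $N\times N$ matrices and $g_i$ are independent standard Gaussian variables, then*

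$$\mathbb E\Big\|\sum_i g_iH_i\Big\|\le\sqrt{2\log(2N)}\,\Big\|\sum_iH_i^2\Big\|^{1/2}.$$

The first lemma says that a conditional variance which does not react to the channel noise belongs to a Gaussian law. Its proof uses the innovations argument of [24]. The observer is allowed to have side information.

**Lemma 1 (Conditional cumulants)** *Let $\mathcal G_t\subset\mathcal H_t$, $t\in[t_*,1)$, be complete right-continuous filtrations. Let the real process $W_t$ be adapted to $\mathcal H_t$ and have Brownian increments with respect to it. Let $\xi$ be $\mathcal H_{t_*}$-measurable with finite moments, and let $t\xi+W_t$ be adapted to $\mathcal G_t$. Denote by $\kappa_j(t)$ the $j$-th cumulant of $\xi$ given $\mathcal G_t$. If*

$$\mathbb E[\kappa_2(t)(W_t-W_s)\mid\mathcal G_s]=0\qquad\text{for all }s<t, \tag{3}$$

*then the conditional law of $\xi$ given $\mathcal G_{t_*}$ is almost surely Gaussian.*

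*Proof:* Take càdlàg versions of the martingales $m_j(t)=\mathbb E[\xi^j\mid\mathcal G_t]$. The innovation $U_t=t\xi+W_t-\int_{t_*}^t m_1(r)\,dr$ is continuous and adapted to $\mathcal G_t$. For $s<t$ and $j\ge0$,

$$\mathbb E[m_j(t)(U_t-U_s)\mid\mathcal G_s]=\mathbb E[\xi^j(U_t-U_s)\mid\mathcal G_s]=\mathbb E\Big[\int_s^t(m_{j+1}-m_jm_1)\,dr\,\Big|\,\mathcal G_s\Big].$$

Hence $U$ is a martingale, and $d[m_j,U]=(m_{j+1}-m_jm_1)\,dt$.

The cumulant $\kappa_j$ is a polynomial in the moments. Differentiating a formal exponential tilt of the law gives the identity $\sum_i(m_{i+1}-m_im_1)\,\partial\kappa_j/\partial m_i=\kappa_{j+1}$. Since $U$ is continuous, Itô's formula yields

$$d[\kappa_j,U]=\kappa_{j+1}\,dt. \tag{4}$$

Consider the sums $\sum\Delta\kappa_2\,\Delta W$ over partitions of $[s,t]$. By (3), their conditional mean given $\mathcal G_s$ is zero. Moreover,

$$\Big(\sum(\Delta\kappa_2)^2\Big)^{1/2}\le\Big(\sum(\Delta m_2)^2\Big)^{1/2}+2\sup|m_1|\Big(\sum(\Delta m_1)^2\Big)^{1/2},$$

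which is bounded in $L^4$ by the Burkholder and Doob inequalities. By Cauchy–Schwarz, the sums are therefore bounded in $L^2$. The process $W-U$ has Lipschitz paths, so by (4) the sums converge in probability to $\int_s^t\kappa_3\,dr$ as the mesh tends to zero.

It follows that $\int\kappa_3\,dr$ is a continuous martingale of finite variation, and so it vanishes. By right continuity, $\kappa_3\equiv0$. Then (4) gives successively $\kappa_j\equiv0$ for all $j\ge3$. Gaussian laws are determined by their moments. $\square$

We now build an artificial channel. Let $X$ be a bounded random vector and let $B_t$ be an independent Brownian motion in $\mathbb R^N$. For an integer $n\ge2$, put

$$Y_l=\frac ln X+B_{l/n},\qquad l=1,\dots,n. \tag{5}$$

The *predictors* at level $l$ are a vector $b_l$ and a matrix $\Sigma_l\succeq0$, both bounded functions of $Y_1,\dots,Y_l$. Let $V_l=X-b_l$, and let $\Pi_l$ be the spectral projector of $\Sigma_l$ for the eigenvalues greater than $n$. The *features* at level $l$ are the entries of $Y_k,b_k,\Sigma_k,\Pi_k$ for $k\le l$.

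We call the predictors *$n$-calibrated* if, for every $l$ and every monomial $\psi$ of degree at most $n$ in the features at level $l$,

$$|\mathbb E[V_l\psi]|\le\delta,\qquad\|\mathbb E[(V_lV_l^T-\Sigma_l)\psi]\|_F\le\delta,\qquad\delta=(2N)^{-n}. \tag{6}$$

The true conditional mean and covariance satisfy (6). Predictors that are far from them may satisfy it too, and such predictors are easy to find.

**Lemma 2 (Calibration)** *Fix $n$ and suppose $|X|^2\le6nN$. With probability at least $1/2$, $n$-calibrated predictors can be computed with $N^C$ samples and operations. They can be evaluated in $N^C$ operations.*

*Proof:* We treat the levels in order. The matrix $T=\binom1X\binom1X^T$ belongs to the compact convex set

$$\mathcal K=\left\{\begin{pmatrix}1&b^T\\ b&Q\end{pmatrix}\succeq0:\ \operatorname{tr}Q\le6nN\right\}.$$

We maintain a function $\hat T$ of $Y_1,\dots,Y_l$ with values in $\mathcal K$, initially constant. It defines $b_l=b$ and $\Sigma_l=Q-bb^T\succeq0$. There are $N^C$ monomials $\psi$ of degree at most $n+1$ in the current features. For some $\Lambda\le N^C$, we always have $\mathbb E\psi^2\le\Lambda$ and $\|T-\hat T\|_F^2\le\Lambda$.

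Put $\delta'=\delta/(3N)$. With fresh samples and simulated noise, estimate each matrix $\Gamma=\mathbb E[(T-\hat T)\psi]$ by a symmetric $\hat\Gamma$ with error at most $\delta'/4$ in Frobenius norm. Stop if every estimate has norm at most $3\delta'/4$. Otherwise choose a monomial for which this fails, and replace $\hat T$ by the projection of $\hat T+\psi\hat\Gamma/\Lambda$ onto $\mathcal K$.

Projection does not increase the distance to $T$. Thus $\mathbb E\|T-\hat T\|_F^2$ decreases by at least

$$\frac{2\langle\Gamma,\hat\Gamma\rangle-\|\hat\Gamma\|_F^2}{\Lambda}\ge\frac{\|\hat\Gamma\|_F^2}{3\Lambda}\ge\frac{\delta'^2}{6\Lambda}.$$

There are therefore at most $N^C$ updates. By Chebyshev's inequality, $N^C$ samples make all the estimates at all levels accurate with probability at least $1/2$. The predictors are evaluated by replaying the updates.

On stopping, $\|\Gamma\|_F\le\delta'$ for every monomial. This implies (6), because

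$$V_lV_l^T-\Sigma_l=(XX^T-Q)-V_lb_l^T-b_lV_l^T.\qquad\square$$

Calibration removes the heavy tails from the error. It also makes the large eigenvalues of $\Sigma_l$ irrelevant at most levels.

**Lemma 3 (Tails and large eigenvalues)** *Let $\mathbb E[XX^T]\preceq\mathbf I$, let the predictors be $n$-calibrated, and put $v_l=u^TV_l$ for a unit vector $u$. As $n\to\infty$, the following hold uniformly in $N$, $X$, $u$, $l$ and the predictors.*

*(a) $\mathbb Ev_l^2\le1+o(1)$ and $\sum_{l<n}\mathbb E[u^T\Pi_l\Sigma_lu]\le2+o(1)$.*

*(b) For a fixed integer $j\ge1$, a fixed $t_*>0$ and $l/n\ge t_*$,*

$$\|v_l\|_{2j}\le2\sqrt{2j/t_*}+o(1),\qquad\|u^T\Sigma_lu\|_j\le8j/t_*+o(1).$$

*Proof:* We use (6) only with polynomials of fixed degree, whose coefficients have absolute sum at most $(nN)^d$ for a fixed $d$. The resulting errors are $o(1/n)$ uniformly in $N$.

(a) Put $p_l=\mathbb E[u^T\Pi_l\Sigma_lu]$ and

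$$r=u^T\Pi_l\big(n(Y_{l+1}-Y_l)-b_l\big)=u^T\Pi_lV_l+n\,u^T\Pi_l(B_{(l+1)/n}-B_{l/n}).$$

The Brownian increment is independent of $(V_l,\Pi_l)$, and $n\Pi_l\preceq\Pi_l\Sigma_l$. Calibration at level $l$ therefore gives

$$\mathbb E[v_lr]=p_l+o(1/n),\qquad\mathbb Er^2=p_l+n\,\mathbb E[u^T\Pi_lu]+o(1/n)\le2p_l+o(1/n).$$

The difference between $v_l-r/2$ and $v_{l+1}$ is a polynomial in the features at level $l+1$. It is thus orthogonal to $v_{l+1}$ up to $o(1/n)$, and

$$\mathbb Ev_{l+1}^2\le\mathbb E(v_l-r/2)^2+o(1/n)\le\mathbb Ev_l^2-p_l/2+o(1/n).$$

In the same way, $\mathbb Ev_1^2\le\mathbb E(u^TX)^2+o(1/n)$. Summing over $l$ proves (a).

(b) Let $t=l/n$ and $G=u^TB_t/t$. Then $L=v_l+G=u^T(Y_l/t-b_l)$ is linear in the features. By (6) and Hölder's inequality,

$$\mathbb EL^{2j}=\mathbb E[GL^{2j-1}]+o(1)\le\|G\|_{2j}\|L\|_{2j}^{2j-1}+o(1).$$

Hence $\|L\|_{2j}\le\|G\|_{2j}+o(1)$. The first bound follows from $\|G\|_{2j}\le\sqrt{2j/t_*}$. For $f=u^T\Sigma_lu\ge0$ we have $\mathbb Ef^j=\mathbb E[v_l^2f^{j-1}]+o(1)$, so $\|f\|_j\le\|v_l\|_{2j}^2+o(1)$. $\square$

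## 4. COVARIANCE SENSITIVITY CRITERION AND LIST RECOVERY

Let $\tilde\Sigma_l=(\mathbf I-\Pi_l)\Sigma_l$, so that $0\preceq\tilde\Sigma_l\preceq n\mathbf I$. Let $\mathcal F_k$ be generated by $X$ and by $B_{1/n},\dots,B_{k/n}$. For a unit vector $u$, the criterion is

$$\Psi(u)=\max_{1\le k<l\le n}\ \mathbb E\Big|\,\mathbb E\big[(u^T\tilde\Sigma_lu)\;u^T(B_{l/n}-B_{k/n})\,\big|\,\mathcal F_k\big]\Big|. \tag{7}$$

It measures how much the predicted error variance along $u$ reacts to the noise added along $u$. The next theorem shows that no interference can suppress this reaction in the source subspace. It allows the model to hold only approximately.

**Theorem 3 (Lower bound for the criterion)** *For every $P\ge1$ and $\tau>0$ there is an integer $n\ge2$ with the following property. Let $X^\circ=AS+Z$, where $A$ has $p\le P$ orthonormal columns, $S$ is independent of $Z$, $\mathbb E|S|^2\le P$ and $\operatorname{ng}(S_1)\ge\tau$. Let $X$ be a bounded random vector with*

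$$\mathbb E[XX^T]\preceq\mathbf I,\qquad\Pr(|X-X^\circ|>1/n)\le1/n. \tag{8}$$

*Then, for any $n$-calibrated predictors of $X$, some unit vector $u$ in the range of $A$ satisfies $\Psi(u)>1/n$.*

*Proof:* Suppose that there is a counterexample for every $n$. Its dimension and laws may depend on $n$. Passing to a subsequence, we may assume that $p$ is fixed. We will take a limit of the $p$-dimensional projections and contradict Theorem 1.

*Step 1: the limit.* Put $t_*=1/(2P)$. Apply Lemma 3(a) to the columns of $A$. For each rational $q\in[t_*,1)$ and large $n$, it provides a level $l(q)\in[qn,qn+\sqrt n]$ with

$$\mathbb E\operatorname{tr}(A^T\Pi_{l(q)}\Sigma_{l(q)}A)=O(n^{-1/2}). \tag{9}$$

For $q<q'$ we have $l(q)<l(q')$ when $n$ is large. With $l_*=l(t_*)$ and $l=l(q)$, define

$$\xi=A^TV_{l_*},\qquad W_q=A^TB_{l/n},\qquad W_1=A^TB_1,$$

$$\beta_q=A^T(b_l-b_{l_*}),\qquad y_q=A^T\Big(Y_l-\frac lnb_{l_*}\Big),\qquad f_q=A^T\Sigma_lA. \tag{10}$$

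The variables in (10) are linear in the features at level $l$. They satisfy $A^TV_l=\xi-\beta_q$ and $y_q=(l/n)\xi+W_q$.

By Lemma 3(b), each fixed moment of these six kinds of variables stays bounded. The laws of $S$ are tight. Along a diagonal subsequence, $S$ and all these variables converge jointly in law. We keep the same names for the limits. The joint moments not involving $S$ converge, and in the limit

$$\operatorname{ng}(S_1)\ge\tau,\qquad\mathbb E|\xi|^2\le P,\qquad y_q=q\xi+W_q.$$

Let $\mathcal G_q^0$ be generated by the limits of (10) at times up to $q$. By (6), both $\xi-\beta_q$ and $(\xi-\beta_q)(\xi-\beta_q)^T-f_q$ are orthogonal to all polynomials in these generators. By Lemma 3(b), the generators have $L^j$ norms $O(j)$, and hence finite exponential moments. Their polynomials are therefore dense in $L^2(\mathcal G_q^0)$, so

$$\mathbb E[\xi\mid\mathcal G_q^0]=\beta_q,\qquad\operatorname{Cov}(\xi\mid\mathcal G_q^0)=f_q. \tag{11}$$

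Let $\mathcal H_q^0$ be generated by $\xi$ and $\mathcal G_q^0$. Independence passes to weak limits. Thus, for rational $q<q'\le1$, the increment $W_{q'}-W_q$ has law $\mathcal N(0,(q'-q)\mathbf I)$ and is independent of $\mathcal H_q^0$. Extend $W$ by continuity, and let $\mathcal G_t$ and $\mathcal H_t$ be the completions of $\bigcap_{q>t}\mathcal G_q^0$ and $\bigcap_{q>t}\mathcal H_q^0$. Then $W$ has Brownian increments with respect to $\mathcal H_t$, and $t\xi+W_t$ is adapted to $\mathcal G_t$.

*Step 2: the added noise is conditionally Gaussian.* Fix a unit vector $\theta\in\mathbb R^p$ and rationals $q<q'<1$. Before the limit, $\Psi(A\theta)\le1/n$. By (9) and the moment bounds, $A^T(\Sigma_{l(q')}-\tilde\Sigma_{l(q')})A$ tends to zero in $L^2$. In the limit we obtain

$$\mathbb E\big[\Phi\,(\theta^Tf_{q'}\theta)\,\theta^T(W_{q'}-W_q)\big]=0.$$

This holds first for bounded continuous functions $\Phi$ of finitely many generators of $\mathcal G_q^0$, and then for all bounded $\mathcal G_q^0$-measurable $\Phi$.

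Let $q\downarrow s$ and $q'\downarrow t$. By (11) and reverse martingale convergence, $\theta^T\xi$ and $\theta^TW$ satisfy (3). Lemma 1, applied to a countable dense set of $\theta$, shows that $\xi$ is Gaussian given $\mathcal G_{t_*}$. Its conditional covariance $F$ satisfies $\mathbb E\operatorname{tr}F\le P$, so $F\prec\mathbf I/t_*$ with probability at least $1/2$.

Now write

$$W_1=y_{t_*}-t_*\xi+(W_1-W_{t_*}).$$

The first term is $\mathcal G_{t_*}$-measurable, and the last is independent of $\mathcal H_{t_*}$. Hence, with positive probability, the law of $W_1$ given $\mathcal G_{t_*}$ is Gaussian with covariance

$$t_*^2F+(1-t_*)\mathbf I\prec\mathbf I. \tag{12}$$

*Step 3: the predictors see the source only through a Gaussian channel.* Return for a moment to finite $n$. Let $B^\circ$ be a Brownian motion independent of $(S,Z)$, and put $D=S+A^TB_1^\circ$. For $t\le1$,

$$tX^\circ+B_t^\circ=tAD+\big(tZ+B_t^\circ-tAA^TB_1^\circ\big).$$

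The process in parentheses is independent of $(S,A^TB_1^\circ)$. Given $D$ and the whole path, the law of $S$ is therefore

$$K(D,ds)=\frac{\phi(D-s)\,\mu(ds)}{(\phi*\mu)(D)}, \tag{13}$$

where $\mu$ is the law of $S$ and $\phi$ is the standard Gaussian density on $\mathbb R^p$.

The laws of Brownian motions on $[0,1]$ with constant drifts $x$ and $x^\circ$ are at total variation distance at most $|x-x^\circ|$. By (8), we can couple $B$ and $B^\circ$, each independent of $(X,S,Z)$, so that the following holds with probability at least $1-2/n$: the paths $tX+B_t$ and $tX^\circ+B_t^\circ$ coincide, and $|B_1-B_1^\circ|\le1/n$. On this event the variables (10) are the same for both paths.

For bounded continuous $h$, the function $\int h(s)K(\cdot,ds)$ converges locally uniformly when $\mu$ converges weakly. Therefore (13) passes to the limit. With $D=S+W_1$, and with $\mu$ now the limit law, $K(D,\cdot)$ is the law of $S$ given $D$ and $\mathcal G_{t_*}$.

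*Step 4: the contradiction.* Let $\lambda$ be the conditional law of $D$ given $\mathcal G_{t_*}$, and put $\nu=\lambda/(\phi*\mu)$. Let $\check\mu$ be the law of $-S$. By Step 3, the conditional law of $W_1=D-S$ is

$$\phi(w)\,(\nu*\check\mu)(dw).$$

On the event where (12) holds, divide this Gaussian law by $\phi$. Since its covariance is strictly below $\mathbf I$, the quotient $\nu*\check\mu$ is a finite multiple of a Gaussian law. Thus $\nu$ is finite, and Theorem 1 shows that $\mu$ is Gaussian. This contradicts $\operatorname{ng}(S_1)\ge\tau$. $\square$

We do not need to maximize $\Psi$. Because the matrices $\tilde\Sigma_l$ are bounded, a random spectral step already finds a vector correlated with the source subspace.

**Lemma 4 (Weak recovery)** *Assume the hypotheses of Theorem 3 and $|X|^2\le6nN$. A procedure using $N^C$ samples and operations returns, with probability at least $N^{-C}$, a unit vector $w$ with $|A^Tw|\ge1/(12n^2)$.*

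*Proof:* Compute predictors by Lemma 2, and suppose that they are calibrated. Let $u$ be the vector given by Theorem 3. Choose $k<l$ uniformly at random. With probability at least $n^{-2}$, this pair attains the maximum in (7). Draw a fresh sample $X$ and the noise up to level $k$, and consider the symmetric matrices

$$H_i=\frac1n\mathbb E\big[\tilde\Sigma_l\,(B_{l/n}-B_{k/n})_i\mid\mathcal F_k\big],\qquad H(g)=\sum_{i=1}^Ng_iH_i.$$

The coordinates of the increment are orthogonal and have variance at most one. Bessel's inequality gives $\sum_i|H_ix|^2\le|x|^2$ for every $x$, that is, $\sum_iH_i^2\preceq\mathbf I$.

Put $\alpha=1/(4n^2)$. The variable $|u^TH(u)u|$ is at most one and its mean exceeds $4\alpha$. It is therefore at least $2\alpha$ with probability at least $2\alpha$. Averaging over $N^C$ simulated continuations of the noise gives, with probability at least $1/2$, symmetric estimates with $\sum_i\|\hat H_i-H_i\|_F^2\le\alpha^2$. On these events,

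$$\sum_i\hat H_i^2\preceq2\mathbf I,\qquad\|\hat H(u)\|\ge\alpha.$$

Draw $g\sim\mathcal N(0,\mathbf I)$. Let $x$ be a unit eigenvector of $\hat H(g)$ for an eigenvalue of largest modulus, and put $z=(x^T\hat H_ix)_{i\le N}$. Then $|z|\le\sqrt2$. The output is $w=z/|z|$, or any unit vector if $z=0$.

To analyze this step, suppose first that $g=\zeta u+g_0$, where $g_0$ is standard Gaussian and $\zeta=16\sqrt{\log(2N)}/\alpha$. Then

$$\zeta\alpha-\|\hat H(g_0)\|\le\|\hat H(g)\|=|z^Tg|\le\zeta|z^Tu|+\|\hat H(g_0)\|.$$

By Theorem 2 and Markov's inequality, $\|\hat H(g_0)\|\le4\sqrt{\log(2N)}$ with probability at least $1/2$. In that case $|z^Tu|\ge\alpha/2$.

The density of $\mathcal N(\zeta u,\mathbf I)$ with respect to $\mathcal N(0,\mathbf I)$ has second moment $e^{\zeta^2}$. By Cauchy–Schwarz, the event $|z^Tu|\ge\alpha/2$ has probability at least

$$\tfrac14e^{-\zeta^2}=\tfrac14(2N)^{-256/\alpha^2}$$

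under the actual law of $g$. On this event, $|A^Tw|\ge|u^Tw|\ge\alpha/3$. $\square$

Outliers are handled by the usual spectral filter [19]. We include the short argument in the form that we need.

**Lemma 5 (Outliers)** *Let $\mathbb E[XX^T]\preceq\mathbf I$, and let the samples come from a law at total variation distance at most $\eta$ from that of $X$, where $\eta>0$ is fixed. With probability at least $1/2$, a polynomial-time procedure finds a randomized transformation of the samples whose output $X'$ satisfies $\mathbb E[X'X'^T]\preceq\mathbf I$ and $|X'|^2\le N/\eta$, and can be coupled with $X$ so that $\Pr(X'\ne X/2)\le3\eta$.*

*Proof:* The sampled law is the sum of a good part, dominated by the law of $X$, and a bad part of mass at most $\eta$. Put $\rho=N/\eta$ and start with the weight $\omega(x)=1_{\{|x|^2\le\rho\}}$. This removes good mass at most $\eta$.

Estimate the weighted second moment matrix within $1/2$ in operator norm, using fresh samples. If the estimate has an eigenvalue above $5/2$, with unit eigenvector $v$, multiply $\omega(x)$ by $1-(v^Tx)^2/\rho$ and repeat. In that case the weighted second moment along $v$ exceeds $2$, and the good part contributes at most $1$ to it. The update thus removes bad mass at least $1/\rho$ and good mass at most $1/\rho$. There are at most $\eta\rho=N$ updates, and together they remove good mass at most $\eta$.

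At the end, the weighted second moment matrix is at most $3\mathbf I$. Map a sample $x$ to $x/2$ with probability $\omega(x)$, and to $0$ otherwise. Polynomially many samples suffice for all the estimates, by Chebyshev's inequality. $\square$

The model is preserved by linear projections. We can therefore repeat the weak recovery on the orthogonal complement of what has been found, and this gives the main result.

**Theorem 4 (List recovery under arbitrary interference)** *For every $P\ge1$ and $\tau,\epsilon\in(0,1)$ there are constants $\eta>0$ and $C$, and a randomized algorithm, with the following property. Let $X$ follow (1), with $\operatorname{ng}(\theta^TS)\ge\tau$ for every unit $\theta\in\mathbb R^P$. Suppose that the samples come from any law at total variation distance at most $\eta$ from that of $X$.*

*Then the algorithm uses at most $N^C$ samples and operations, and outputs at most $N^C$ unit vectors. With probability at least $1-2^{-N}$, every unit vector in the range of $A$ is within distance $\epsilon$ of a vector in the list.*

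*Proof:* Moving the mean of $S$ into $Z$, we may assume that $S$ is centered. Independence and (1) give $\mathbb E[SS^T]\preceq\mathbf I$. Let $n$ be given by Theorem 3 for the parameters $P$ and $\epsilon\tau/6$. Put

$$\eta=\frac1{6n},\qquad c=\frac1{12n^2},\qquad\sigma=\min\Big\{\frac\epsilon3,\ (2Pn^3)^{-1/2}\Big\}.$$

One run of the algorithm first applies Lemma 5 and sets $\mathcal E=\{0\}$. It then performs $\lceil P/(c\sigma)^2\rceil+1$ rounds. In each round, $J$ is the orthogonal projector onto $\mathcal E^\perp$, the procedure of Lemma 4 is applied to $JX'$, and its output $w$ is added to $\mathcal E$. The run ends by listing an $\epsilon/2$-net of the unit sphere of $\mathcal E$, which has constant size. Any subroutine that exceeds its time bound is stopped.

Consider a round in which $\|JA\|>\epsilon/3$. Write the singular value decomposition as $JA=\sum_i\sigma_iu_i\theta_i^T$, with $\sigma_1=\|JA\|$, and put

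$$X^\circ=\frac12\sum_{i:\ \sigma_i>\sigma}\sigma_i(\theta_i^TS)\,u_i+\frac12JZ.$$

This is a model of the kind in Theorem 3. By (2), its first source coordinate has non-Gaussianity at least $\epsilon\tau/6$. Also $\mathbb E|JX/2-X^\circ|^2\le P\sigma^2$, so

$$\Pr(|JX'-X^\circ|>1/n)\le3\eta+P\sigma^2n^2\le1/n.$$

Thus (8) holds for $JX'$. By Lemma 4, with conditional probability at least $N^{-C}$,

$$|A^TJw|^2\ge\sigma^2\sum_{i:\ \sigma_i>\sigma}(u_i^Tw)^2\ge(c\sigma)^2.$$

Adding $w$ to $\mathcal E$ then lowers $\|JA\|_F^2$ by $|A^TJw|^2/|Jw|^2\ge(c\sigma)^2$.

Initially $\|JA\|_F^2=P$, so this cannot happen in every round. The number of rounds is constant and $\|JA\|$ never increases. Hence a run ends with $\|JA\|\le\epsilon/3$ with probability at least $N^{-C'}$, for a constant $C'$. In that case every unit vector in the range of $A$ is within $\epsilon/2$ of the unit sphere of $\mathcal E$, and within $\epsilon$ of the net. The union of the lists from $\lceil N^{C'+1}\rceil$ independent runs has the required property. $\square$

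For a scalar source, the natural benchmark is the Wiener filter. Write $X=aS+Z$, with $S$ and $Z$ independent and centered, and with $\mathbb ES^2=1$. If $R=\mathbb E[XX^T]$ is invertible, the largest correlation between $S$ and an output $u^TX$ is

$$\gamma=(a^TR^{-1}a)^{1/2}.$$

It is attained at $u=R^{-1}a$, whose signal to interference and noise ratio is $\gamma^2/(1-\gamma^2)$.

**Corollary 1 (Wiener performance)** *Fix $\tau\in(0,1)$ and $\epsilon\in(0,1/2)$. Suppose that $\operatorname{ng}(S)\ge\tau$, that $\gamma\ge\tau$, and that the observations are whitened so that $(1-\epsilon)\mathbf I\preceq R\preceq\mathbf I$. In polynomial time one can blindly compute a list which, with probability at least $1-2^{-N}$, contains a vector $u$ with*

$$\operatorname{corr}(u^TX,S)\ge(1-\epsilon)\gamma.$$

*Given such a list, $O(\log N)$ further samples of $X$, labeled with the sign of $S$, suffice to select with probability at least $0.99$ a vector with correlation at least $(1-2\epsilon)\gamma$.*

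*Proof:* We have $\sqrt{1-\epsilon}\,\gamma\le|a|\le1$. By (2), $\operatorname{ng}(|a|S)\ge\tau^2/2$. Theorem 4 gives a unit vector $u$ within $\epsilon$ of $a/|a|$. Since $u^TRu\le1$,

$$\operatorname{corr}(u^TX,S)\ge u^Ta\ge(1-\epsilon^2/2)\sqrt{1-\epsilon}\,\gamma\ge(1-\epsilon)\gamma.$$

For any listed $u$, the variable $\operatorname{sgn}(S)\,u^TX$ has mean $\mathbb E|S|\,u^Ta$ and variance at most one. By Markov's inequality, the Lévy distance from the law of $S$ to the point mass at zero is at most $(\mathbb E|S|)^{1/2}$. Hence $\mathbb E|S|\ge\tau^2$. Medians of means estimate all these means within $\epsilon\tau^3/2$ from $O(\log N)$ samples. The vector with the largest estimate has $u^Ta\ge(1-\epsilon)\gamma-\epsilon\tau\ge(1-2\epsilon)\gamma$. $\square$

The whitening in this corollary is a hypothesis, since finite variance alone gives no uniform rate for estimating $R$. Without outliers, the sample covariance provides it when, for example, $\mathbb E|R^{-1/2}X|^4$ is bounded by a polynomial in $N$.

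Theorem 4 also limits the ambiguity of the model itself.

**Corollary 2 (Number of possible directions)** *Fix $\tau,\epsilon\in(0,1)$ and a law with $\mathbb E[XX^T]\preceq\mathbf I$. Consider the unit vectors $a$ for which this is the law of $aS+Z$, for some independent $S$ and $Z$ with $\operatorname{ng}(S)\ge\tau$. They can be covered by $2N^C$ balls of radius $2\epsilon$, with $C$ as in Theorem 4.*

*Proof:* Take such vectors at mutual distances greater than $2\epsilon$. The balls of radius $\epsilon$ around them are disjoint, and each contains a listed vector with probability at least $1/2$. Hence there are at most $2N^C$ of them. A maximal family gives the covering. $\square$

## 5. AN EXAMPLE

A simple example shows that the form of Theorem 4 cannot be improved: the output must be a list, and the exponent must depend on the accuracy.

Let $X$ have independent coordinates with density $\frac12\operatorname{sech}(\pi x/2)$, so that $\mathbb E[XX^T]=\mathbf I$. Its joint density $f$ is log-concave and satisfies $|\partial_i\log f|\le\pi/2$. For any vector $a$ with $\sum_i|a_i|\le0.8$, the directional derivative obeys

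$$\frac{\partial_a^2f}{f}=(\partial_a\log f)^2+\partial_a^2\log f\le(0.4\pi)^2<2.$$

Thus $f-\frac12\partial_a^2f$ is a probability density. Let $Z$ have this density, and let $S$ be an independent Laplace variable with characteristic function $(1+t^2/2)^{-1}$. Multiplying characteristic functions shows that $aS+Z$ has density $f$. All these mixing vectors produce exactly the same observations.

Fix an integer $k\ge1$. For each set $\Omega\subset\{2,\dots,N\}$ of size $k$, take

$$a_\Omega=0.4\Big(e_1+\frac1k\sum_{i\in\Omega}e_i\Big).$$

Since $0.4\le|a_\Omega|\le1$, the received sources have non-Gaussianity at least $\tau_0=0.4\operatorname{ng}(S)>0$, which does not depend on $k$ or $N$.

For large $N$, a greedy choice gives at least $c_kN^{k/2}$ sets whose pairwise intersections have size at most $k/2$, where $c_k>0$. The corresponding unit directions are at mutual distances at least $(k+1)^{-1/2}$. If $k+1<1/(4\epsilon^2)$, no vector is within $\epsilon$ of two of them.

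Consequently, any method that succeeds with probability at least $1/2$ on each of these models must output at least $c_kN^{k/2}/2$ vectors on average, even with unlimited data and time. For $P=1$ and $\tau\le\tau_0$, the exponent in Theorem 4 is therefore at least of order $\epsilon^{-2}$.

## 6. CONCLUSIONS

We have shown that a source bounded away from the Gaussian laws can be located to any fixed accuracy, within a list of polynomial length and in polynomial time. Beyond a known bound on the second moments, the only assumption on the interference is its independence from the source, and a small constant fraction of outliers is allowed. For whitened observations, one of the listed filters approaches the Wiener performance.

The result concerns what is possible in polynomial time, and the algorithm is not meant for practical use. The integer $n$ in Theorem 3 comes from a compactness argument, so we have no explicit value for the exponent or for the tolerated fraction of outliers. It remains open whether the exponent can be brought down to the order $\epsilon^{-2}$ of the lower bound.
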